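# How Many Initial Orientations Must Miss the Deadline? High-Gain Limits of Boresight Guidance Under Pointing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prescribed-time guidance aims to steer a spacecraft boresight around forbidden cones and into a goal cap by a deadline $T$. With two or more disjoint cones, every safe Lipschitz law is late from a set of initial orientations of positive area. This article asks how small that area can be when the slew rate is at most $\bar\omega$ and the feedback gain is at most $k\mu(t)$, for a given schedule $\mu$. For the boresight kinematics, we prove that as $k\to\infty$ the least area is asymptotic to

$$\frac{2\bar\omega\,\ell}{\mathrm e\,k\mu(T_c)}\exp\Big(-k\int_0^{T_c}\mu(t)\,dt\Big),\qquad T_c=T-\frac{r^\ast}{\bar\omega}.$$

Here $r^\ast$ is a mountain-pass value of the distance to the goal, and $\ell$ is the length of a shortest cut between two of the cones. The formula holds when $\bar\omega T$ exceeds a threshold set by the geometry and a single pair of cones attains $r^\ast$. If several pairs attain it, the formula holds up to a constant factor. As an asymptotic lower bound it holds whenever $T_c>0$. Gain applied after $T_c$, where prescribed-time schedules are largest, does not enter the formula.

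**Index Terms**—Reduced attitude, prescribed-time control, pointing constraints, fundamental limits, metastability.

## I. Introduction

A light-sensitive payload must often be turned to a target within a fixed time while avoiding bright objects. Shao et al. [1] address this task by multiplying an artificial potential function (APF) guidance law by a saturated prescribed-time adjustment (PPTA) function $\mu(t)$, which grows sharply near the deadline. This speeds up the APF flow without changing its paths. Trajectories that pass close to an undesired critical point still linger there, so for a fixed pointing tolerance some of them arrive late. We ask how many initial orientations must be lost under the best possible law, and which part of the gain schedule helps to save them.

Without a deadline, the loss can have zero area. This holds for navigation functions [2] and for constrained stabilization on spheres [3], [4]. Some loss is unavoidable under continuous feedback [5], [6], and Baryshnikov [7] bounds the topological complexity of the set that must be removed. These results do not give the area that is lost by a finite deadline.

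The one-dimensional mechanism is known as Buridan's principle [8]: a continuous device cannot always make a binary decision in bounded time. For synchronizer circuits, the window of undecided inputs shrinks exponentially with the time allowed [9]. Our lower bounds build on this idea. Noise-assisted escape from an obstacle is studied in [10]. Among recent limits on gain, Christopherson and Jafari [11] quantify Brockett's local obstruction. Closest to our question, Abdel Aal et al. [12] show that under $\|\dot z\|\le L(t)\|z\|$ the best terminal contraction is $\exp(-\int_0^TL)$. That problem has no obstacles, and gain is equally valuable at all times. We know of no earlier sharp result on the set that misses a deadline among obstacles.

This article makes three contributions, all for at least two disjoint cones.

1. It identifies a *commitment time* $T_c$, by which the boresight must have chosen its route. When $T_c>0$, this gives a nonasymptotic lower bound on the failing area of any closed loop with Lipschitz dependence on the initial orientation (Theorem 1).
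2. It proves a high-gain lower bound, with an explicit constant, for all safe kinematic laws with limited rate and gain (Theorem 2).
3. For sufficiently long deadlines, it constructs laws that match this bound up to a constant factor. They match the constant too, unless several pairs of cones tie for $r^\ast$ (Theorem 3).

Section II states the problem and introduces the geometry. Section III proves the bounds, Section IV evaluates them on the configuration of [1], and Section V concludes. Three lemmas are proved in the appendices.

## II. Preliminaries and Problem Formulation

### A. Notations

On $\mathbb S^2$, $d$ denotes geodesic distance, $|\cdot|$ applied to a set denotes (outer) area, $\operatorname{len}$ denotes length, and $\nabla$ is the covariant derivative. We write $[y]_c$ for $y$ clipped to $[-c,c]$, and $y_+=\max\{y,0\}$. Standard facts on isotopies of arcs are used freely [13]. In particular, any two simple arcs joining two given interior points of a disc are isotopic in the disc.

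### B. Problem Formulation

The forbidden zones are the caps $\mathcal P_i=\{x: d(x,f_i)<\theta_i\}$, $i=1,\dots,m$, with $\theta_i\in(0,\pi/2)$. The free space is $\mathcal F=\mathbb S^2\setminus\bigcup_i\mathcal P_i$. The goal cap is $\mathcal G=\{x:d(x,x^\ast)<\delta\}$, with $\delta>0$.

**Assumption 1.** We have $m\ge2$, the closure of $\mathcal G$ lies in the interior of $\mathcal F$, and
$$g:=\min_{i\ne j}\big(d(f_i,f_j)-\theta_i-\theta_j\big)>0.$$

This assumption is in force throughout. The boresight obeys $\dot x=\Omega\times x=:v(t,x)$. Every tangent field $v$ is obtained by taking $\Omega=x\times v$. We call $v$ *safe* if it does not point into a zone at any point of $\partial\mathcal F$.

Fix a locally Lipschitz schedule $\mu:[0,T)\to[1,\infty)$ and put $B(t)=\int_0^t\mu$. Examples are $\mu\equiv1$, $\mu=T/(T-t)$, and the PPTA function of [1].

**Definition 1.** A law $v$ on $[0,T)\times\mathcal F$, measurable in $t$ and Lipschitz in $x$, is *$k$-admissible* if it is safe and
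$$\|v\|\le\bar\omega,\qquad \|\nabla v(t,\cdot)\|\le k\mu(t).$$
Its flow is denoted by $\Phi_t$.

**Problem 1.** Determine, for large $k$,
$$A(k):=\inf_{v\ k\text{-admissible}}\big|\{x\in\mathcal F:\Phi_T(x)\notin\mathcal G\}\big|.$$

### C. Ridges and Passes

Let $d_{\mathcal F}$ be the path distance in $\mathcal F$. Replacing each chord through a zone by a boundary arc gives $d_{\mathcal F}\le\frac\pi2d$. The remaining slew angle is
$$D(x):=d_{\mathcal F}(x,x^\ast)-\delta,$$
so that $\mathcal G=\{D<0\}$.

**Definition 2.** Let $r_{ij}$ be the supremum of $\min_\gamma D$ over paths $\gamma$ in $\mathcal F$ from $\partial\mathcal P_i$ to $\partial\mathcal P_j$. Set
$$r^\ast:=\max_{i\ne j}r_{ij},\qquad T_c:=T-r^\ast/\bar\omega .$$
There is *no tie* if only one pair $\{i,j\}$ attains the maximum. A *ridge* is a simple arc $\gamma\subset\{D\ge r^\ast\}$ that joins two different zones and meets $\partial\mathcal F$ only at its ends. Its radial prolongation to the two centers is denoted by $\hat\gamma$.

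**Definition 3.** The *cut length* of a ridge is
$$\ell(\gamma):=\inf_\beta\operatorname{len}(\beta\cap\mathcal F),$$
where $\beta$ ranges over smooth simple arcs isotopic to $\hat\gamma$ by isotopies of $\mathbb S^2$ that fix $f_1,\dots,f_m$.

Travel inside the zones is not counted. Always $\ell(\gamma)\ge g$. For $m=2$ there is no tie and $\ell(\gamma)=g$.

**Lemma 1.** *There are a connected graph $Y\subset\mathcal F$ and points $c_1,\dots,c_{m-1}\in Y$, called passes, with the following properties.*

1. *$Y$ is the union of shortest paths $p_a^\pm$ from $c_a$ to $x^\ast$, where $p_a^+$ and $p_a^-$ leave $c_a$ in opposite directions. Cutting $Y$ at the passes gives a tree.*
2. *Each face of $Y$ in $\mathbb S^2$ is a disc containing exactly one zone.*
3. *All $D(c_a)$ are positive and $\max_aD(c_a)=r^\ast$. If there is no tie, only one pass attains this maximum.*
4. *A ridge exists. If there is no tie, all prolonged ridges are isotopic.*

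*Proof.* See Appendix A. ∎

Passes with $D(c_a)=r^\ast$ are called *top passes*. When there is no tie, we write $\ell$ for the common cut length of the ridges.

## III. Main Results

Assume $T_c>0$ and define
$$E(k):=\frac{2\bar\omega}{\mathrm e\,k\mu(T_c)}\,\mathrm e^{-kB(T_c)}.\tag{1}$$
This quantity arises as follows. At a time $t>T_c$, a band of width $2\bar\omega(t-T_c)$ around a ridge is too far from the goal. By then the flow has stretched lengths by at most $\mathrm e^{kB(t)}$. The ratio of these two numbers is largest near $t=T_c+1/(k\mu(T_c))$, where it is asymptotic to $E(k)$.

### A. Lower Bounds

The first bound does not depend on the structure of the controller. Let $\mathcal F_0$ be the set of points at distance at least $g/3$ from all zones. Let $X(t,x)$ be any family of boresight trajectories with $X(0,x)=x\in\mathcal F_0$. Say that $x$ *fails* if its trajectory enters a zone, exceeds the rate $\bar\omega$, or is outside $\mathcal G$ at time $T$.

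**Theorem 1.** *Let $T_c>0$, $0<\eta\le\min\{r^\ast/2,\theta_1,\dots,\theta_m\}$, and $t_1=T_c+\eta/\bar\omega$. Suppose that $X$ is continuous on $[0,t_1]\times\mathcal F_0$, and that $X(t,\cdot)$ multiplies lengths by at most $K$ for all $t\le t_1$. Then the failing set has area at least $g\eta/(5K)$.*

*Proof.* Take a ridge $\gamma$ from $\mathcal P_i$ to $\mathcal P_j$. For $z\in[g/3,2g/3]$, the circle $C_z=\{x:d(x,f_i)=\theta_i+z\}$ lies in $\mathcal F_0$ and separates $f_i$ from $f_j$. Its length exceeds $2\eta$, and $K\ge1$. We show that it contains a failing open arc of length $2\eta/(\pi K)$.

*Case 1: some $x\in C_z$ reaches $f_i$ or $f_j$ by time $t_1$.* At that moment the arc centered at $x$ is mapped into a zone, so it fails.

*Case 2: no point does.* The loop $X(t_1,C_z)$ is homotopic to $C_z$ in $\mathbb S^2\setminus\{f_i,f_j\}$, so $X(t_1,x)\in\hat\gamma$ for some $x\in C_z$. Each point of the arc centered at $x$ is mapped to some $y$ with $d(y,\hat\gamma)<\eta/\pi$. If $y$ is in a zone, the point fails. Otherwise $d(y,\gamma)<2\eta/\pi$, because a point on a radius of a zone is at least as close to the end of that radius as it is to $y$. Hence
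$$D(y)>r^\ast-\eta=\bar\omega(T-t_1),$$
and the point again fails.

Integrating over $z$ gives area at least $2g\eta/(3\pi K)\ge g\eta/(5K)$. ∎

**Remark 1.** The guidance law of [1] has the form $\mu(t)v_0(x)$ with $\mu\le T/(T-t)$. Take its augmented zones as the $\mathcal P_i$. Then $\mathcal F_0$ lies in an invariant sublevel set of the APF, on which $\|\nabla v_0\|\le k$ for some $k$. For every $\bar\omega>r^\ast/T$, the initial orientations that are late or exceed the rate $\bar\omega$ therefore have area at least
$$\frac{g\eta}{5}\Big(\frac{r^\ast}{2\bar\omega T}\Big)^{kT}.$$
Removing the saturation of $\mu$ can thus make almost every trajectory punctual only if the peak slew rate has a tail at least as heavy as a power law.

**Theorem 2.** *If $T_c>0$, then for every ridge $\gamma$,*
$$\liminf_{k\to\infty}A(k)/E(k)\ge\ell(\gamma).$$

*Proof.* It suffices to consider smooth laws. Given an admissible law, stop it just before $T$ and pull it back by a short inward flow, so that it is defined near $\mathcal F$. Then mollify it, add a small inward field, and multiply by a constant slightly below one. This produces smooth admissible laws whose flows converge to the given flow. Since $\mathcal G$ is open, Fatou's lemma shows that the upper limit of their late areas is at most the original late area.

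Let $v$ be smooth, with late set $M$. Extend $v$ to $\mathbb S^2$ so that it vanishes near the centers. Put
$$\eta=\frac{\bar\omega}{k\mu(T_c)},\quad t_1=T_c+\frac{\eta}{\bar\omega},\quad K=\mathrm e^{kB(t_1)}=\mathrm e^{kB(T_c)+1+o(1)}.$$
The diffeomorphism $\Phi=\Phi_{t_1}$ maps $\mathcal F$ into $\mathcal F$, and its derivative there has norm at most $K$. If $d_{\mathcal F}(\Phi(x),\gamma)\le\eta$, then $D(\Phi(x))\ge\bar\omega(T-t_1)$, so $x\in M$.

Fix a topological rectangle in $\mathcal F$ whose middle line is $\gamma$ and whose short sides lie on the two zones. For large $k$, its long sides are farther than $\eta$ from $\gamma$. For small $\epsilon>0$, choose a smooth function $u$ on $\mathcal F$ with $|u-d_{\mathcal F}(\cdot,\gamma)|\le\epsilon$ and $\|\nabla u\|\le1+\epsilon$.

For almost every $h\in(\epsilon,\eta-\epsilon)$, the level set $\{u=h\}$ is a one-manifold transverse to $\partial\mathcal F$. It separates $\gamma$ from both long sides, so it contains two disjoint arcs joining the short sides. Prolong each arc smoothly to the centers inside the two zones. The prolonged arcs are isotopic to $\hat\gamma$, and so are their preimages under $\Phi$. No point of $\mathcal F$ is mapped into a zone. Therefore
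$$\operatorname{len}\{x\in\mathcal F:u(\Phi(x))=h\}\ge2\ell(\gamma).$$
These level sets lie in $M$, and the coarea formula gives
$$(1+\epsilon)K|M|\ge\int_M\|\nabla(u\circ\Phi)\|\ge2\ell(\gamma)(\eta-2\epsilon).$$
Letting $\epsilon\to0$ yields $|M|\ge2\ell(\gamma)\eta/K=(1-o(1))\ell(\gamma)E(k)$, uniformly in $v$. ∎

### B. Guidance Laws Attaining the Bound

From now on, rescale time so that $\bar\omega=1$.

At each pass $c_a$, take a circle tangent to $Y$: the zone boundary if $c_a\in\partial\mathcal F$, and a great circle otherwise. Let $s$ be arclength along this circle from $c_a$. Let $z$ be signed distance from the circle, positive toward $\mathcal F$ in the boundary case. The metric is $\rho(z)^2ds^2+dz^2$ with $\rho(0)=1$, and $(e_s,e_z)$ denotes the orthonormal frame. Near $c_a$, the points of $Y$ satisfy
$$z=O(s^2),\qquad D=D(c_a)-|s|+O(s^2).\tag{2}$$
Define the box $Q_a(b)=\{|s|,|z|\le b\}$ and the *gate* $\Sigma_a=\{s=0,\ |z|\le b\}$. We take $b$ so small that the boxes $Q_a(2b)$ are disjoint and meet $\partial\mathcal F$ at most along $z=0$.

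The first lemma gives a field that leads from a pass to the goal with almost no loss of time.

**Lemma 2.** *There is $C_1$ such that the following holds for every small $b$ and all large $\kappa$. Some safe time-invariant field $w_\kappa$, with $\|w_\kappa\|\le1$ and $\|\nabla w_\kappa\|\le C_1\kappa$, leaves $\mathcal G$ invariant. Under this field, a point $y\in\mathcal F$ with $d(y,Y)\le3b^{3/2}$ is in $\mathcal G$ by time*

1. *$r^\ast-b/4$, if $y$ lies in no box $Q_a(b/2)$;*
2. *$D(c_a)-|s|+C_1(|z|+s^2+\kappa^{-2})$, if $y=(s,z)\in Q_a(b/2)$ and $|s|\ge1/\kappa$.*

*Proof.* See Appendix B. ∎

Fix such a $b$ with $C_1b\le1/2$. The *cost* of the flow of a field $w$ is $\int\sup_x\|w(t,x)\|\,dt$. The second lemma gathers the free space near $Y$ and carries a nearly shortest cut into the top gate.

**Lemma 3.** *There is $L_1$ such that, for every $\epsilon>0$, some smooth safe flow on $\mathbb S^2$ of cost less than $L_1$ has a final map $\Psi$ with these properties:*

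1. *$d(y,Y)<2b^{3/2}$ for all $y\in\Psi(\mathcal F)$;*
2. *$|z|<\epsilon/8$ on $\Psi(\mathcal F)\cap Q_a(b)$, for every $a$;*
3. *the lengths $\ell_a:=\operatorname{len}(\mathcal F\cap\Psi^{-1}(\Sigma_a))$ are finite, and if there is no tie, the top pass has $\ell_a<\ell+\epsilon$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *There is $L_0$, depending only on the zones and the goal cap, such that for every $T>L_0/\bar\omega$ and every schedule $\mu$,*
$$g\le\liminf_{k\to\infty}\frac{A(k)}{E(k)}\le\limsup_{k\to\infty}\frac{A(k)}{E(k)}<\infty .$$
*If in addition there is no tie, then as $k\to\infty$,*
$$A(k)=(1+o(1))\,\frac{2\bar\omega\,\ell}{\mathrm e\,k\mu(T_c)}\exp\Big(-k\int_0^{T_c}\mu(t)\,dt\Big).\tag{3}$$

*Proof.* By Theorem 2, only upper bounds are needed. Take $L_0=r^\ast+2L_1+1$. Fix $0<\epsilon<b^{3/2}/4$ and set
$$\tau=k^{-3/4},\quad\lambda=k\mu(T_c),\quad T_1=T_c-\epsilon,\quad T_2=T_c+\tau .$$
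Asymptotic notation refers to $k\to\infty$ with $\epsilon$ fixed. The constants $C_2$ and $C_3$ below do not depend on $\epsilon$ or $k$. The law is defined on three time intervals.

*1) Gathering while stretching, $t\in[0,T_1]$.* Reparametrize the flow of Lemma 3 to run on $[0,T_1]$, and add a small inward field. We obtain a smooth field $w$, with $\|w\|\le1/2$ and flow $\Psi_t$, that points strictly into $\mathcal F$ along $\partial\mathcal F$. The conclusions of the lemma survive this perturbation. The first two are open conditions, and $\ell_a$ is upper semicontinuous because $\mathcal F$ is closed.

Consider the disjoint moving arcs $\Sigma_a(t)=\Psi_t\Psi_{T_1}^{-1}(\Sigma_a)$. Their ends lie outside $\Psi_t(\mathcal F)$. Choose a smooth cutoff $\chi(t,x)$ that equals one near $\Psi_t(\mathcal F)$ and vanishes near these ends.

Near the arcs, let $u(t,x)$ be the signed distance to them, and put $n=\nabla u$ and $S=\langle\nabla_nw,n\rangle$. The function $\partial_tu+\langle w,n\rangle$ vanishes on the arcs. Its derivative along $n$ is $S$, because $\|n\|\equiv1$. Hence
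$$\partial_tu+\langle w,n\rangle=Su+O(u^2).\tag{4}$$
Let $\varphi$ be the odd function that equals $u$ on $[0,k^{-2}]$, then falls to zero with slope $-1/2$, and stays zero. Define
$$v=w+\chi\,\big(k\mu(t)-S-k^{-1/2}\big)\,\varphi(u)\,n.\tag{5}$$

Since $v-w=O(1/k)$, this law is safe and obeys the rate limit for large $k$. Its flow is within $O(1/k)$ of $\Psi_t$, so properties 1 and 2 of Lemma 3 hold for $\Phi_{T_1}$.

In an orthonormal frame containing $n$, the $(n,n)$ entry of $\nabla v$ has absolute value at most $k\mu-k^{-1/2}+O(1/k)$. The other entries are $O(1)$. Taking the Frobenius norm,
$$\|\nabla v\|\le k\mu-k^{-1/2}+O(1/k)\le k\mu .$$

Along trajectories from $\mathcal F$ we have $\chi=1$. While $|u|\le k^{-2}$, equations (4) and (5) give
$$\dot u=\big(k\mu-k^{-1/2}+O(k^{-2})\big)u .$$
A trajectory with $|u(T_1)|\le h\le k^{-2}$ has therefore been in this layer at all earlier times, and $|u(0)|\le(1+o(1))h\,\mathrm e^{-kB(T_1)}$. As $h'\to0$, the part of $\mathcal F$ within distance $h'$ of $\Sigma_a(0)$ has area at most $(2\ell_a+o(1))h'$. Thus
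$$\big|\{x\in\mathcal F:d(\Phi_{T_1}(x),\Sigma_a)\le h\}\big|\le(2\ell_a+o(1))\,h\,\mathrm e^{-kB(T_1)}.\tag{6}$$

*2) Release, $t\in[T_1,T_2]$.* Let $\chi_a$ be a cutoff equal to one on $Q_a(b)$ and supported in $Q_a(2b)$. With $\Lambda(t)=k\mu(t)-C_2$, define
$$v=\sum_a\chi_a\Big([\Lambda\rho(z)s]_{c}\,e_s-[\Lambda z]_{c'}\,e_z\Big),\tag{7}$$
where $(c,c')=(\frac12,\frac12)$ until time $T_1+\epsilon/2$, and $(c,c')=(1,0)$ afterwards.

This field has norm at most one and is tangent to $z=0$, so it is safe. Its derivative is a diagonal matrix with entries of size at most $\Lambda$, plus terms bounded independently of $k$ and $\epsilon$. A suitable $C_2$ therefore makes it admissible. Points move by at most $\epsilon+\tau$, so they end within $3b^{3/2}$ of $Y$.

A trajectory that ends in $Q_a(b/2)$ lies in $Q_a(b)$ throughout this interval, and so starts with $|z|<\epsilon/8$. During the first part, $\frac{d}{dt}|z|=-\min\{\Lambda|z|,\frac12\}$, which makes $|z|$ exponentially small in $k$. During the second part, $z$ is constant and $\sigma:=\rho(z)|s|$ satisfies
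$$\dot\sigma=\min\{\Lambda\sigma,1\}.\tag{8}$$

*3) Homing, $t\in[T_2,T]$.* Apply $w_\kappa$ with $\kappa=2/\tau$. It is admissible because $\kappa=o(k)$. The time remaining is $r^\ast-\tau$.

By Lemma 2, a late trajectory lies in some $Q_a(b/2)$ at time $T_2$. If $c_a$ is not a top pass, it has $|s|<\tau/2$. If $c_a$ is a top pass, it has $|s|-C_1s^2\le\tau+O(\tau^2)$, and hence $|s|\le\tau+O(\tau^2)$. In both cases $\sigma(T_2)\le T_2-t_a$, where
$$t_a=\begin{cases}T_c-O(\tau^2),&c_a\text{ a top pass},\\ T_c+\tau/2-O(\tau^2),&\text{otherwise}.\end{cases}$$

Follow backward the solution of (8) with final value $T_2-t_a$. It equals $t-t_a$ down to a time $t_a+(1+o(1))/\lambda$. Before that time it is unsaturated, because $\Lambda\sigma$ increases with $t$ in the unsaturated regime for large $k$. By comparison, a late trajectory has exponentially small $|s|$ at time $T_1+\epsilon/2$. Since $|s|$ is nondecreasing, it satisfies $\dot s=\Lambda s$ during the first part of the release. Hence
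$$|s(T_1)|\le\frac{1+o(1)}{\mathrm e\lambda}\exp\Big(-\int_{T_1}^{t_a}\Lambda\Big).$$

At time $T_1$ the distance to the gate is at most $\rho(z)|s|$, with $|z|<\epsilon/8$. By (6), the late set has area at most
$$(1+C_3\epsilon)\sum_a\frac{2\ell_a+o(1)}{\mathrm e\lambda}\,\mathrm e^{-kB(t_a)}.$$
Since $k\tau^2\to0$ and $k\tau\to\infty$, only the top passes contribute in the limit:
$$\limsup_{k\to\infty}\frac{A(k)}{E(k)}\le(1+C_3\epsilon)\sum_{c_a\text{ top}}\ell_a<\infty .$$
If there is no tie, the sum is less than $\ell+\epsilon$. Since $L_0$ does not depend on $\epsilon$, letting $\epsilon\to0$ proves (3). ∎

**Remark 2.** Under the hypotheses of (3), two schedules that agree on $[0,T_c]$ have asymptotically equal least late areas, even if one is bounded and the other has infinite integral. In particular, moving the PPTA switching time $T^\ast$ of [1] closer to $T$ has no effect on (3) once $T^\ast\ge T_c$. This contrasts with terminal accuracy, which is governed by the whole integral $B(T)$ [12].

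## IV. Illustrative Example

The value $r^\ast$ often has a closed form. Put $\alpha_i=d(x^\ast,f_i)$. If $\alpha_i+\theta_i<\pi$, half the perimeter of the convex hull of $\{x^\ast\}\cup\mathcal P_i$ is
$$H_i=\arccos\frac{\cos\alpha_i}{\cos\theta_i}+\sin\theta_i\,\arccos(-\tan\theta_i\cot\alpha_i).$$
Otherwise set $H_i=\pi$. Let $H$ be the second largest of the $H_i$.

A loop in $\mathcal F$ through $x^\ast$ that is shorter than $2H$ lies in an open hemisphere. Its convex hull contains neither of the two zones with the largest $H_i$, so it winds around neither. The loops $p_a^+\cup p_a^-$ generate the homology of $\mathcal F$, and hence $r^\ast+\delta\ge H$. Equality holds if the $m-1$ smallest hulls avoid the other zones, since their boundaries then separate all zones.

For the five physical zones in [1, Table I], without safety margins,
$$(H_1,\dots,H_5)\approx(128^\circ,110^\circ,154^\circ,97^\circ,139^\circ).$$
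The four smallest hulls avoid the other zones, so $r^\ast+\delta\approx139^\circ$.

Take the schedule of [1], with $T=150$ s and $T^\ast=149$ s, and choose $\delta=1^\circ$ and $\bar\omega=3^\circ/\mathrm s$. Then
$$T_c\approx104\text{ s},\qquad B(T_c)\approx177\text{ s},\qquad B(T)\approx962\text{ s}.$$
By Theorem 2, at most about 18% of the accumulated gain can appear in the decay exponent of the late area. This uses only the lower bound, so it does not require $\bar\omega T>L_0$.

The virtual zone that [1] places at $-x^\ast$ has $H_0=\pi$. Adding it raises $H$ to $154^\circ$ and moves the commitment time earlier by about 5 s or more.

## V. Conclusions and Future Works

For kinematic Lipschitz guidance among two or more disjoint cones, we determined the high-gain order of the least late area for sufficiently long deadlines, and its leading constant when there is no tie. The answer depends on the geometry through $r^\ast$ and $\ell$, and on the gain schedule only up to the commitment time.

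Three questions remain open. First, we have not found the least threshold $L_0$. Some threshold is necessary, since a fixed positive area is late at every gain when $\bar\omega T<\max D$. Second, the constant is undetermined when there is a tie. Third, the attaining laws do not respect a torque limit, and the sharp result for torque-limited dynamics is unknown.

## Appendix A

A locally shortest path in $\mathcal F$ is $C^1$ [14] and consists of great-circle arcs and boundary arcs. A great-circle arc between two contacts with $\partial\mathcal F$ has length at least $g$, so paths of bounded length have boundedly many pieces. The group $H_1(\mathcal F;\mathbb Z_2)$ is generated by the $m$ boundary circles, with the single relation that their sum is zero.

*Item 1.* We use the greedy basis of Erickson and Whittlesey [15]. For $a=1,\dots,m-1$, let $O_a$ be a shortest loop based at $x^\ast$ whose class is outside the span $V_{a-1}$ of the earlier loops. Every shorter based loop lies in $V_{a-1}$.

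Let $c_a$ be the midpoint of $O_a$, and $p_a^\pm$ its halves. The loop is locally shortest, so the halves leave $c_a$ in opposite directions. They are shortest paths, since a shorter path from $c_a$ to $x^\ast$ would split $O_a$ into two shorter loops. Thus $D(c_a)$ is nondecreasing in $a$. It is positive, because points in the closure of $\mathcal G$ have a unique shortest path to $x^\ast$.

Suppose that the union $Y_{a-1}$ of the earlier loops has the stated form, starting from $Y_0=\{x^\ast\}$. If $c_a\in Y_{a-1}$, comparing values of $D$ shows that $c_a$ is an earlier pass $c_{a'}$. Pair the halves of $O_a$ and $O_{a'}$ so that paired halves do not leave in opposite directions. Both resulting loops can be shortened, so they lie in $V_{a-1}$. Then so does $O_a$, a contradiction. Hence $c_a\notin Y_{a-1}$.

Follow $p_a^+$ to its first point $y$ on $Y_{a-1}$. This point is not a pass, since a $C^1$ path cannot continue in two opposite directions. Replace the rest of $p_a^+$ by the tree path from $y$. This preserves the length and changes the class of $O_a$ by a shorter loop, which lies in $V_{a-1}$. Treat $p_a^-$ in the same way, using $Y_{a-1}\cup p_a^+$. Induction gives $Y=Y_{m-1}$.

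*Item 2.* The graph $Y$ is connected and has $m-1$ independent cycles, so it has $m$ faces, all discs. If two centers lay in one face, an arc joining them would miss all the $O_a$. But these loops generate the homology, and the arc has odd intersection number with a zone boundary. Hence each face contains exactly one zone.

*Item 3.* Let $h=\max_aD(c_a)$, and suppose that $q$ passes attain it. Every path between different zones meets $Y$, so $r^\ast\le h$.

Fix $r\in(0,h)$. The set $\{D\le r\}$ is compact and connected, so the components of its complement in $\mathbb S^2$ are discs. Suppose that $N$ of them contain centers. In each of these, take a Jordan curve that encloses its centers and lies close to its boundary, and push the curve radially out of the zones. We obtain loops in $\{D<h\}$ whose classes span a space of dimension $N-1$.

Joining closely spaced points to $x^\ast$ writes each such loop as a sum of based loops shorter than $2(h+\delta)$. These lie in $V_{m-1-q}$, so $N\le m-q$.

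Consequently, the graph on the zones whose edges are the pairs with $r_{ij}>r$ has at most $m-q$ components, and hence at least $q$ edges. Letting $r\uparrow h$ shows that $r^\ast=h$ and that at least $q$ pairs attain it.

*Item 4.* By compactness, $\{D\ge r^\ast\}$ has a connected component meeting two zone boundaries. The function $D$ is subanalytic, being a minimum of sums of arc lengths over a bounded semialgebraic family of paths. Connected subanalytic sets are arcwise connected [16], so this component contains an arc between two zones. A minimal subarc joining different zones is a ridge.

If there is no tie, a prolonged ridge meets $Y$ only at the top pass. It then lies in the disc formed by the two adjacent faces and a short open piece of $Y$. This disc contains only two centers, so all simple arcs in it that join them are isotopic. ∎

## Appendix B

Cut a thin neighborhood of $Y$ in $\mathbb S^2$ along the arcs $s=0$ through the passes. The result $N$ is a neighborhood of the tree of Lemma 1. Let $\xi$ be the unit tangent of the tree, directed toward $x^\ast$. It is well defined at branch points because shortest paths are $C^1$. Constants $C$ below do not depend on $\kappa$ or $b$.

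We first construct a safe field $w$ on $N$ with
$$\|w\|\le1,\qquad\|\nabla w\|\le C\kappa,\qquad\langle\nabla_ew,e\rangle\le C\ \text{ for unit }e,\tag{9}$$
$$\int_{Y\cap\{D\ge-\delta/2\}}\|w-\xi\|\le C\kappa^{-2}.\tag{10}$$
A fixed partition of unity preserves these properties, so it suffices to work locally.

Near the closure of $\mathcal G$, use the inward radial field, slowed down only where $D<-\delta/2$. Near any other point of $Y$ interior to $\mathcal F$, the graph is a single great-circle arc, and any smooth unit extension of $\xi$ will do.

At a point of $Y\cap\partial\mathcal P_i$, use coordinates $(s,z)$ based on $\partial\mathcal P_i$, with $s$ increasing along $\xi$. The incoming branches lie on the boundary or on the tangent great circle. The single outgoing branch lies on one of the two. At a pass we use only the half $s\ge0$ of this model.

By Clairaut's relation, the great circle makes an angle $\psi(z)$ with $e_s$, where
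$$\cos\psi(z)=\frac{\sin\theta_i}{\sin(\theta_i+z)}.$$
Let $\nu(s)$ be the $e_z$ component of its unit tangent, which has the sign of $s$. If the outgoing branch follows the boundary, reset $\nu(s)=0$ for $s>0$. Define $w=w_se_s+w_ze_z$ by
$$w_s=\min\Big\{\cos\psi(z),\sqrt{1-\nu(s)_+^2}\Big\},\qquad w_z=\max\{\nu(s),-\sin\psi(z),-\kappa z\},$$
with $z$ replaced by $0$ when $z<0$. The term $-\kappa z$ is the usual control barrier constraint [17].

This field is safe and has norm at most one. All partial derivatives of $w_s$ and $w_z$ are bounded by $C$, except that $-C\kappa\le\partial_zw_z\le0$. Here we use that $\sin\psi(z)$ is comparable to $\sqrt z$, so that the second term of the maximum is active only for $z\ge\kappa^{-2}/C$. This proves (9).

On $Y$ we have $w=\xi$, except on the incoming great circle where $\kappa z<\sin\psi(z)$. That piece has length at most $C/\kappa$, and the error on it is at most $C/\kappa$. This proves (10).

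Choose the partition so that a single chart is used on $\mathcal G$ and on each side of each pass. After shrinking $N$, the field leaves $\mathcal G$ invariant and increases $|s|$ near the passes.

Let $y(t)$ follow $w$, and let $p(t)$ follow the tree at unit speed, from nearby points $y,p$ of $N$. By (9),
$$\tfrac{d}{dt}d(y(t),p(t))\le C\,d(y(t),p(t))+\|w(p(t))-\xi(p(t))\|.$$
Grönwall's inequality and (10) give
$$d(y(t),p(t))\le\zeta:=C\big(d(y,p)+\kappa^{-2}\big)$$
as long as $D(p(t))\ge-\delta/2$. If $\zeta$ is small, $y(t)$ therefore stays near the tree and is in $\mathcal G$ by time $(D(p)+2\zeta)_+$.

Obtain $w_\kappa$ by multiplying $w$ by a fixed cutoff equal to one near $Y$, and by $\min\{1,\kappa|s|\}$ near the passes. The result is a Lipschitz field on $\mathcal F$. Neither factor affects the trajectories considered in the lemma.

For item 1, take $p$ nearest to $y$. For small $b$ we have $D(p)\le r^\ast-b/3$, and $2\zeta\le b/12$ for large $\kappa$. For item 2, take $p\in Y$ with the same coordinate $s$ as $y$, and use (2). ∎

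## Appendix C

*Step 1: a flow for one given cut.* Suppose that there is no tie, and let $\beta$ be an arc as in Definition 3. Choose a smooth simple arc $\beta_0$ between the same centers that contains the top gate and meets $Y$ only at the top pass. By the last paragraph of Appendix A, some smooth isotopy fixing the centers carries $\beta$ onto $\beta_0$.

Identify each face with a plane, so that its center is the origin and any part of $\beta_0$ in it is a ray. Continue the isotopy by compactly supported radial expansions of these planes. We obtain an isotopy $\Theta_t$, $t\in[0,1]$, with $\Theta_1(\beta)=\beta_0$ and with $\Theta_1(\mathcal F)$ as close to $Y$ as we wish.

The sets $\Theta_t(\mathcal F)$ avoid some small closed caps about the centers. Let $R$ be the final map of an outward radial flow, supported very near the zones, that expands these caps onto the closed zones. Run this flow first, and then run $R\Theta_tR^{-1}$. During the second flow the image of $\mathcal F$ stays in a compact subset of the interior of $\mathcal F$. Its field can therefore be cut off near $\partial\mathcal F$, which makes it safe.

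The final map $\Psi^\beta$ equals $R\Theta_1$ on $\mathcal F$, and we can arrange that it sends $\mathcal F$ to within $b^{3/2}$ of $Y$. Since $R$ preserves the coordinate $s$ near each pass, only points of $\beta\cap\mathcal F$ are sent from $\mathcal F$ to the top gate.

If there is a tie, perform the same construction without $\beta$ and go to Step 3.

*Step 2: a uniform bound on the cost.* Take a minimizing sequence $\beta_n$ in Definition 3, transverse to $\partial\mathcal F$, and put $\Gamma_n=\beta_n\cap\mathcal F$. A component of $\Gamma_n$ shorter than $g$ lies in the collar of one zone and cuts off a half-disc there. Pushing that half-disc into the zone only deletes components. We may thus assume that $\Gamma_n$ has boundedly many components, as well as bounded length.

We claim that, along a subsequence, $\Gamma_n$ can be carried onto $\Gamma_1$ by flows tangent to $\partial\mathcal F$ whose cost is bounded independently of $n$.

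Fix $m-1$ disjoint arcs that cut $\mathcal F$ into a disc $\Delta$, each with a band of parallel copies. By the coarea formula and Sard's theorem, each band contains a copy that avoids the ends of $\Gamma_n$ and meets $\Gamma_n$ transversally in boundedly many points. Slide these copies onto the fixed arcs, at bounded cost. Each $\Gamma_n$ is now a system of boundedly many disjoint chords of $\Delta$.

Pass to a subsequence on which the number of endpoints on each side of $\Delta$, and their pairing, are constant. Slide along the sides to match the endpoints with those of the first system, again at bounded cost. Then match the chords near their endpoints, using flows with small supports and arbitrarily small cost.

The two systems now differ by a diffeomorphism $\phi$ with compact support in the interior of $\Delta$. By Smale's theorem [18], $\phi$ is the final map of a compactly supported flow. Its cost is uncontrolled, so we rescale it as in the Alexander trick.

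Fix an identification of $\Delta$ with a convex polygon. Let $J$ be a contraction toward an interior point by a factor $\varsigma$, cut off outside a compact convex set that contains this point and the support of the flow. Write
$$\phi=J^{-1}\circ(J\phi J^{-1})\circ J.$$
Contracting along straight lines, with a cutoff that shrinks with the convex set, realizes $J$ and $J^{-1}$ at a cost depending only on $\Delta$. The cost of the middle factor tends to zero with $\varsigma$. Undoing the initial sliding of $\Gamma_1$ completes the proof of the claim.

Choose $n$ with $\operatorname{len}\Gamma_n<\ell+\epsilon$. Carry $\Gamma_n$ onto $\Gamma_1$, and then apply the fixed flow $\Psi^{\beta_1}$. This gives properties 1 and 3 at a cost independent of $\epsilon$.

*Step 3: flattening near the passes.* Finally, move points toward $z=0$ along the $z$-lines, by a flow supported in the boxes $Q_a(2b)$. At cost at most one, this brings the image of $\mathcal F$ in each $Q_a(b)$ into $|z|<\epsilon/8$. The flow is safe and preserves $s$, so it does not change the lengths $\ell_a$. By (2), the image stays within $2b^{3/2}$ of $Y$ when $b$ is small. ∎
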